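# When a Slowly Shrinking Variance Leads Maximum a Posteriori Policy Optimisation to the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove global convergence of Maximum a Posteriori Policy Optimisation (MPO) for Gaussian policies with an unrestricted state-dependent mean and one scalar variance shared by all states. The result covers non-expansive linear systems with a convex Lipschitz cost and a quadratic action penalty. From a wide enough initial policy and with small enough KL budgets, MPO reaches any accuracy in polynomially many iterations, and it converges linearly if the cost is smooth. Two sampled actions per state and a uniformly accurate critic suffice when the M-step is taken in expectation. The result follows from a tracking theorem for general dynamics whose optimal values under exploration noise satisfy two growth conditions.

For exact E-steps with small budgets, we show that each requirement on the variance matters. From a narrow start, MPO can stay arbitrarily suboptimal on a scalar linear-quadratic problem. Within the general class it can also fail from an ideal start, if the covariance budget does not shrink with the horizon or if each state has its own variance.

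## 1 Introduction

Most actor-critic methods for continuous control use a Gaussian policy whose mean is a flexible function of the state. They improve it locally, using the action-value function of the current policy. Existing global guarantees mostly concern other policies: linear ones, or arbitrary action densities that can move mass to distant actions.

MPO (Abdolmaleki et al., 2018a) reweights sampled actions in an E-step and fits a Gaussian to them in an M-step. Its M-step has separate KL budgets for the mean and the covariance, and in the reported experiments the second is a thousand times smaller. The authors introduced this device to prevent premature convergence and supported it empirically. We ask whether it yields convergence to the optimal controller, and whether it is needed.

The obstacle has no counterpart in single-state optimisation. Even when the control problem is convex, the action-value function of a nonlinear policy need not be concave. States in which the policy acts badly form a barrier in the critic. The barrier can then stop those same states from improving.

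We show that a slowly shrinking variance prevents such traps. The critic's distortion is quadratic in the error of the mean, so exploration smooths it away while that error is a small fraction of the standard deviation. The covariance budget keeps the fraction small. Our results are as follows.

- **Convergence.** With a shared scalar variance and small budgets, MPO tracks the best policy of its current width while that width decays geometrically (Theorem 1). We assume two growth conditions on optimal values and an initial error that is small relative to the width. We assume no concavity or differentiability of the critics.
- **Convex control.** For non-expansive linear dynamics, convex Lipschitz costs and a quadratic action penalty, this gives global convergence from a wide policy with zero mean (Corollary 1).
- **Three failures.** A narrow start can fail on a linear-quadratic problem (Theorem 2). On finite-state problems covered by Theorem 1, so can a loose covariance budget (Theorem 3) or a state-dependent variance (Theorem 4). These results use exact E-steps with small budgets.

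The original implementation has a state-dependent full covariance. Sharing the variance is therefore a real restriction, and Theorem 4 shows that Theorem 1 is false without it.

## 2 Background and Notation

### 2.1 Related Work

Policy gradient methods converge globally on linear-quadratic problems when the policy is linear (Fazel et al., 2018) or Gaussian with a linear mean (Giegrich et al., 2024). More general infinite-horizon guarantees assume that the improvement problem is benign for every policy encountered (Bhandari & Russo, 2024; Ju & Lan, 2022). Theorem 2 shows that this can fail on a linear-quadratic problem once the mean is nonlinear.

Reisinger et al. (2023) treat nonlinear feedback in continuous time under conditions such as a short horizon or a strong action penalty. Zorba & Valko (2026) analyse a soft actor-critic with linearly parameterised means and a fixed covariance. For unrestricted action densities, global convergence is known for reward-weighted regression (Štrupl et al., 2022) and for the entropy-regularised Fisher–Rao flow (Kerimkulov et al., 2025). We know of no earlier global rate for a local Gaussian actor with an unrestricted mean on convex control with arbitrary discount and arbitrarily weak action penalty.

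Abdolmaleki et al. (2018b) develop the separate covariance update further and relate it to evolution strategies. Single-state theory includes Kimura & Akimoto (2026) on quadratics and Lattimore & György (2023), who slow the covariance update in convex bandits.

Following an optimum as Gaussian smoothing is removed is the idea behind continuation methods (Mobahi & Fisher, 2015; Hazan et al., 2016). Bolland et al. (2023) interpret policy variance in this way. We combine that idea with the quadratic error propagation familiar from policy iteration (Puterman & Brumelle, 1979). The additional difficulty is that the function being smoothed is produced by the learner's own errors.

### 2.2 Markov Decision Processes

We consider an MDP with a Borel state space, actions in $\mathbb R^d$, reward $r$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The optimal values $V^*,Q^*$ are finite and measurable. It is convenient to work with regrets:

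$$\ell=V^*-Q^*\ge0,\qquad X^\pi(s)=\mathbb E_\pi\Big[\sum_{n\ge0}\gamma^n\ell(s_n,a_n)\,\Big|\,s_0=s\Big],$$

$$G^\pi(s,a)=\ell(s,a)+\gamma\,\mathbb E[X^\pi(s')\mid s,a].$$

We assume that $\gamma^n\mathbb E_\pi|V^*(s_n)|\to0$ for the policies considered, as it does in all our examples. Then $V^\pi=V^*-X^\pi$ and $Q^\pi=V^*-G^\pi$.

A policy of *width* $\sigma$ has the form $\mathcal N(m(s),\sigma^2I)$ with $m$ measurable. Let $X_\sigma$ be the smallest regret among such policies. With $z\sim\mathcal N(0,I)$, put

$$G_\sigma(s,a)=\ell(s,a)+\gamma\,\mathbb E[X_\sigma(s')\mid s,a],\qquad F_\sigma(s,m)=\mathbb E\,G_\sigma(s,m+\sigma z).$$

**Definition 1.** The MDP is *regular* on an interval $\mathcal I\subset(0,\infty)$, with constants $0<\lambda\le L$, if the following holds for each $\sigma\in\mathcal I$. The function $X_\sigma$ is bounded, $X_\sigma(s)=F_\sigma(s,m_\sigma(s))$ for a measurable $m_\sigma$, and for all $s,m,a$,

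$$F_\sigma(s,m)\ge X_\sigma(s)+\tfrac\lambda2|m-m_\sigma(s)|^2,\tag{R1}$$

$$|G_\sigma(s,a)-X_\sigma(s)|\le L\big(|a-m_\sigma(s)|^2+d\sigma^2\big).\tag{R2}$$

We write $\kappa=Ld/\lambda$. Both conditions concern only the optimal policy of each width.

## 3 MPO with a Shared Variance

Let $\pi_i=\mathcal N(m_i(s),\sigma_i^2I)$ be the current policy, $\hat Q_i$ a measurable estimate of $Q^{\pi_i}$, and $\mu$ the replay distribution over states.

### 3.1 E-Step

At state $s$, draw $M\ge2$ actions independently from $\pi_i$. Give them normalised weights $w_j\propto\exp(\hat Q_i(s,a_j)/\eta)$. Let $q_i(\cdot|s)$ be the law of an action picked with these weights, averaged over the draws. One temperature serves all states. It minimises the MPO dual, which means that it solves

$$\mathbb E_\mu\,\mathbb E\Big[\sum_jw_j\log(Mw_j)\Big]=\epsilon.\tag{1}$$

We write $M=\infty$ for the exact step $q_i\propto\pi_i\exp(\hat Q_i/\eta)$, where (1) becomes $\mathbb E_\mu\mathrm{KL}(q_i\|\pi_i)=\epsilon$. For finite $M$, data processing gives $\mathbb E_\mu\mathrm{KL}(q_i\|\pi_i)\le\epsilon$.

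### 3.2 M-Step

The new policy maximises $\mathbb E_\mu\mathbb E_{q_i}\log\pi(a|s)$ subject to

$$\mathbb E_\mu\frac{|m-m_i|^2}{2\sigma^2}\le\epsilon_\mu,\qquad\frac d2\Big(\frac{\sigma_i^2}{\sigma^2}-1+\log\frac{\sigma^2}{\sigma_i^2}\Big)\le\epsilon_\Sigma.$$

We take $\epsilon_\mu\ge2\epsilon$ throughout. The first constraint is then slack in all our runs, because (1) gives $\mathbb E_\mu|\mathbb E_{q_i}a-m_i|^2\le2\epsilon\sigma_i^2$ and the variance never halves in one step. The solution is

$$m_{i+1}(s)=\mathbb E_{q_i(\cdot|s)}[a],\qquad\sigma_{i+1}^2=(1-\omega)\sigma_i^2+\frac\omega d\,\mathbb E_\mu\operatorname{tr}\operatorname{Cov}_{q_i}(a),\tag{2}$$

with $\omega\in(0,1]$ as large as the second constraint allows. The mean update is applied at every state.

Let $t\in(0,1)$ solve $\frac d2\big(\frac t{1-t}+\log(1-t)\big)=\epsilon_\Sigma$. This is the largest relative decrease of the variance that the constraint permits. Whenever $t\le1/2$,

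$$\sqrt{\epsilon_\Sigma/d}\le t\le2\sqrt{\epsilon_\Sigma/d}.\tag{3}$$

### 3.3 Policy Improvement

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let the MDP be regular on an interval $\mathcal I$ containing $\sigma_0$. Let $M\in\{2,3,\dots,\infty\}$, and let $\mu$ be arbitrary and free to change between iterations. Suppose that

$$\sup_s|m_0(s)-m_{\sigma_0}(s)|\le\frac{c\,\sigma_0}{H\kappa},\qquad0<\epsilon\le\frac c{H^2\kappa^6},\qquad0<\epsilon_\Sigma\le\frac{c\,\epsilon}{H^4\kappa^6},\tag{4}$$

and that the critics satisfy

$$\sup_{s,a}|\hat Q_i-Q^{\pi_i}|\le\frac{c\,\lambda\sigma_i^2}{H\kappa}.\tag{5}$$

Then for every $i$ with $\sigma_0(1-t)^{i/2}\in\mathcal I$ and every state $s$,

$$\sigma_i^2=\sigma_0^2(1-t)^i,\qquad V^*(s)-V^{\pi_i}(s)\le X_{\sigma_i}(s)+\lambda\sigma_i^2.$$

The conclusion also holds if each new mean in (2) is perturbed by at most $c\sqrt\epsilon\,\sigma_i/(H\kappa^2)$ at every state.

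The proof is in Appendix A. It follows the relative error $U=\sup_s|m_i-m_{\sigma_i}|/\sigma_i$. Omitting constants, powers of $\kappa$ and approximation errors, one iteration gives

$$U\ \mapsto\ (1-\beta)U+\beta HU^2+\beta^2+H\sqrt{\epsilon_\Sigma},\qquad\beta\approx\sqrt\epsilon.$$

The second term is the distortion that the policy creates in its own critic. The last term is the motion of the target $m_\sigma$. A small covariance budget keeps $U$ below the level at which the distortion outweighs the contraction.

## 4 Convex Control

Consider

$$s'=As+Ba+\xi,\qquad r(s,a)=-\tfrac12a^\top Ra-k(s,a).$$

The noise $\xi$ is i.i.d. and integrable, and it may be zero. We assume that $R\succeq\lambda I$ and that $k\ge0$ is jointly convex and $L_1$-Lipschitz. We also assume $\gamma\|A\|^4\le1$, which any $A$ of spectral radius at most one satisfies in suitable state coordinates. The optimal controller is in general nonlinear. Put $\Gamma=L_1(1+2H\|B\|)$.

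**Corollary 1.** Run MPO from $m_0=0$ and $\sigma_0\ge H\kappa\Gamma/(c\lambda)$, with budgets as in (4), critics as in (5), and $L$ as specified below.

**(a)** If $\nabla k$ is $L_2$-Lipschitz, take $L=\|R\|+L_2(1+2H\|B\|^2)$. Then for all $i$,

$$\sup_s\big(V^*(s)-V^{\pi_i}(s)\big)\le2HLd\,\sigma_0^2\exp\big(-i\sqrt{\epsilon_\Sigma/d}\big).$$

With the largest budgets in (4), accuracy $\delta$ takes $O\big(H^3\kappa^6\sqrt d\,\log(2+HLd\sigma_0^2/\delta)\big)$ iterations.

**(b)** Without smoothness, let $\underline\sigma>0$ solve $8Hd(\|R\|\underline\sigma^2+2\Gamma\underline\sigma)=\delta$. Take $L=\|R\|+2\Gamma/\underline\sigma$ and $\sigma_0\ge\underline\sigma$. The last iterate before the width first falls below $\underline\sigma$ is $\delta$-optimal at every state. With the largest budgets, its index is polynomial in $H,d,\|R\|,\Gamma,1/\lambda,1/\delta$ and $\log(2+\sigma_0)$.

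The proof is in Appendix B. The state dimension enters only through the constants above.

The critic needs accurate values only. In case (a), suppose that its uniform error is a fixed $\Delta_Q>0$ that satisfies (5) initially. Stopping when (5) ceases to hold gives regret $O(H^2\kappa^2\Delta_Q)$. By contrast, an arbitrarily small uniform error can cancel the action gradient on which value-gradient methods rely.

## 5 Ablations

We now remove the requirements on the variance one at a time. Throughout this section $d=1$, $M=\infty$ and the critic is exact. The proofs are in Appendix C.

### 5.1 A Narrow Initial Policy

**Theorem 2.** Let $s'=a+\xi$ with $\xi\sim\mathcal N(0,1)$, and let $r=-s^2-a^2$. Fix any $\gamma\in(0,1)$, $\sigma_0>0$, $\Delta>0$ and any $\mu$ with a positive density. There is a bounded smooth $m_0$ such that, for all sufficiently small $\epsilon$ and every $\epsilon_\Sigma>0$,

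$$V^*(0)-V^{\pi_i}(0)\ge\Delta\qquad\text{for all }i.$$

The same holds for the deterministic update $m(s)\leftarrow m(s)+\beta\,\partial_aQ^\pi(s,m(s))$ with any sufficiently small step size $\beta$.

The last update is the state-wise form of the deterministic policy gradient (Silver et al., 2014). This MDP is regular with $\kappa=1$ and $m_\sigma=0$. With the budgets of Theorem 1, MPO therefore converges from the same $m_0$ once $\sigma_0\ge H\sup|m_0|/c$.

### 5.2 A Loose Covariance Budget

**Theorem 3.** There is an absolute constant $C_0$ such that, for every $H\ge C_0$, some three-state MDP is regular on $(0,\infty)$ with $\kappa\le C_0$ and has the following property. For every $\sigma_0\ge C_0$ there is a fully supported $\mu$ such that, for all sufficiently small $\epsilon$ and all

$$\epsilon_\Sigma\ge C_0\,\epsilon/H,$$

MPO started at $m_0=m_{\sigma_0}$ has regret at least $1$ at one fixed state in every iteration.

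Thus, for regular MDPs with bounded $\kappa$ and small $\epsilon$, the ratio $\epsilon_\Sigma/\epsilon$ must decay polynomially with the horizon. Order $H^{-4}$ suffices, and a large multiple of $H^{-1}$ does not.

### 5.3 A State-Dependent Variance

Now give each state its own variance, and impose both M-step constraints on average over $\mu$.

**Theorem 4.** There are absolute constants $\sigma_0,C_0$ such that, for every $H\ge C_0$, some four-state MDP is regular on $(0,\infty)$ with $\kappa\le C_0$ and has the following property. Let $\mu$ be uniform and start from the optimal policy of width $\sigma_0$. For all sufficiently small $\epsilon$ and every $\epsilon_\Sigma>0$, MPO with state-dependent variances has regret at least $1$ at one fixed state in every iteration.

## 6 Conclusion

A nonlinear policy can create local optima in its own critic, even on a linear-quadratic problem. On regular problems, a wide, shared and slowly shrinking variance prevents this, and MPO's covariance constraint supplies the required schedule.

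Our analysis uses expected M-steps and uniform error bounds, and its budgets are far smaller than those used in practice. The exact exponent between $H^{-4}$ and $H^{-1}$ remains open. The examples in Theorems 3 and 4 are not linear systems, so we also leave open whether state-dependent covariances can fail on convex control from a wide start.

## Appendix A: Proof of Theorem 1

Here $C$ and the constants in $O(\cdot)$ are absolute. We write $\|\cdot\|_2$ for the $L^2$ norm under standard Gaussian sampling.

### A.1 Normalised Values

Fix $\sigma\in\mathcal I$ and a state $s$. Define

$$g(z)=\frac{G_\sigma(s,m_\sigma(s)+\sigma z)-X_\sigma(s)}{\lambda\sigma^2},\qquad\psi(u)=\mathbb E\,g(u+z).$$

By (R2), $|g(z)|\le\kappa(|z|^2/d+1)$, so $\|g(u+\cdot)\|_2\le C\kappa(1+|u|^2)$. The $j$-th derivative of $\psi$ in a unit direction $e$ is $\mathbb E[g(u+z)\mathrm{He}_j(e\cdot z)]$, where $\mathrm{He}_j$ is the Hermite polynomial. The first three derivatives of $\psi$ are therefore $O(\kappa)$ on the unit ball.

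By (R1), $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi(0)\succeq I$. Hence there is an absolute $c_0\in(0,1]$ such that

$$\tfrac12I\preceq\nabla^2\psi(u)\preceq C\kappa I\qquad\text{for }|u|\le c_0/\kappa.\tag{6}$$

Since $X_\sigma$ is bounded, telescoping gives, for any policy $\pi$,

$$X^\pi-X_\sigma=\mathbb E_\pi\sum_{n\ge0}\gamma^n\big(G_\sigma(s_n,a_n)-X_\sigma(s_n)\big).\tag{7}$$

### A.2 Sampled Weights

**Proposition 1.** Let $f$ be bounded below, with $|f(z)|\le\kappa(2|z|^2/d+4)$. Weight $M$ standard Gaussian samples by $w_j\propto e^{-\beta f(z_j)}$, and let $q$ be the resulting law. Put $\mathcal K(\beta)=\mathbb E\sum_jw_j\log(Mw_j)$ and $\beta_M=(1-1/M)\beta$. Then $\mathcal K$ is continuous and nondecreasing. For $0\le\beta\le1/(200\kappa)$ and $\mathbb Eh(z)=0$,

$$\big|\mathbb E_qh+\beta_M\mathbb E[fh]\big|\le C\beta^2\kappa^2\|h\|_2,\qquad\mathcal K(\beta)\le C\beta^2\kappa^2.$$

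*Proof.* Write $f_j=f(z_j)$. A bar denotes the sample average and $\langle\cdot\rangle$ the weighted average. For $M=\infty$ these are expectations under the Gaussian and under $q$, and $W$ below is the density ratio.

Let $W=Mw_1$, so that $\mathbb E_qh=\mathbb E[Wh(z_1)]$. Differentiating in $\beta$ gives

$$W'=-W(f_1-\langle f\rangle),\qquad W''=W\big((f_1-\langle f\rangle)^2-\operatorname{Var}_wf\big),\qquad\mathcal K'=\beta\,\mathbb E\operatorname{Var}_wf\ge0.$$

Put $Y_j=\exp(|f_j|/(200\kappa))$. The chi-squared moment generating function gives $\mathbb EY_j^{10}\le C$. For $\beta\le1/(200\kappa)$ we have $e^{\pm\beta f_j}\le Y_j$, and also $f_j^2\le C\kappa^2Y_j$. By Jensen's inequality, $1/\overline{e^{-\beta f}}\le\bar Y$. Thus

$$W\le Y_1\bar Y,\qquad\langle f^2\rangle\le C\kappa^2\,\overline{Y^2}\,\bar Y,\qquad|W''|\le C\kappa^2Y_1\bar Y\big(Y_1+\overline{Y^2}\,\bar Y\big).$$

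The inequalities of Hölder and Jensen give $\|W''\|_2\le C\kappa^2$ and $\mathbb E\langle f^2\rangle\le C\kappa^2$, uniformly in $M$. The second bound proves the claim on $\mathcal K$. The first gives

$$\|W-1+\beta(f_1-\bar f)\|_2\le C\beta^2\kappa^2.$$

Finally, $\mathbb E[(f_1-\bar f)h(z_1)]=(1-1/M)\mathbb E[fh]$. ∎

### A.3 Motion of the Optimal Mean

**Proposition 2.** Let $\sigma$ and $\sigma'=\sigma\sqrt{1-t}$ lie in $\mathcal I$, and put $\chi=t\sqrt d$. If $H\kappa\chi$ is below a small absolute constant, then

$$\sup_s|m_{\sigma'}(s)-m_\sigma(s)|\le CH\kappa\chi\,\sigma.$$

*Proof.* Let $\varphi_t$ be the density of $\mathcal N(0,(1-t)I)$ and let $\varphi=\varphi_0$. For $|t|<1$ and a unit vector $e$, Gaussian integration gives

$$\Big\|\frac{\varphi_t-\varphi}\varphi\Big\|_2^2=(1-t^2)^{-d/2}-1,\qquad\Big\|\frac{\partial_e(\varphi_t-\varphi)}\varphi\Big\|_2^2=(1-t^2)^{-d/2-1}-1.\tag{8}$$

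Both are $O(\chi^2)$. Apply (7) to the policy with mean $m_\sigma$ and width $\sigma'$. By (8) and Cauchy–Schwarz, $X_{\sigma'}-X_\sigma\le CH\kappa\chi\lambda\sigma^2$. Exchanging the two widths replaces $t$ by $-t/(1-t)$ and gives the opposite inequality. Hence

$$\sup_{s,a}|G_{\sigma'}-G_\sigma|\le CH\kappa\chi\lambda\sigma^2.$$

Fix $s$ and set $\Psi(u)=(F_{\sigma'}-F_\sigma)(s,m_\sigma(s)+\sigma u)/(\lambda\sigma^2)$. Then

$$\Psi(u)=\int g(u+z)(\varphi_t-\varphi)(z)\,dz+\int j(u+z)\varphi_t(z)\,dz$$

for a function $j$ with $|j|\le CH\kappa\chi$. Differentiating the densities and using (8),

$$|\Psi(u)|+|\nabla\Psi(u)|\le C\kappa\chi(H+|u|^2).$$

Take $u=(m_{\sigma'}(s)-m_\sigma(s))/\sigma$. Adding (R1) for the two widths yields $|u|^2\le\Psi(0)-\Psi(u)$. The bound on $|\Psi|$ first gives $|u|\le1$. The bound on $\nabla\Psi$ then gives $|u|^2\le CH\kappa\chi|u|$. ∎

### A.4 The Induction

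We choose three small absolute constants in the order $\iota$, $c_1\le c_0$, $c$, each small enough given the previous ones. Put $\theta=c_1/(H\kappa)$. We prove by induction that $\sigma_i^2=\sigma_0^2(1-t)^i$ and that

$$u(s):=\frac{m_i(s)-m_{\sigma_i}(s)}{\sigma_i}\quad\text{satisfies}\quad\sup_s|u(s)|\le\theta.\tag{9}$$

Both hold at $i=0$. Assume them at $i$, and write $\sigma=\sigma_i$.

**Step 1: the critic.** By (6) and (7),

$$0\le X^{\pi_i}-X_\sigma\le CH\kappa\theta^2\lambda\sigma^2\le\lambda\sigma^2.\tag{10}$$

This is the claimed value bound. Together with (5), it also gives

$$f(z):=\frac{V^*(s)-X_\sigma(s)-\hat Q_i(s,m_i(s)+\sigma z)}{\lambda\sigma^2}=g(u+z)+e(z),$$

where $|e|\le(Cc_1+c/c_1)\theta\le\iota\theta$. The function $f$ is bounded below because $G_\sigma\ge0$. The E-step weights are proportional to $e^{-\beta f}$ with $\beta=\lambda\sigma^2/\eta$, so Proposition 1 applies.

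**Step 2: the moments.** Let $\beta_0=\iota\theta/\kappa^2$ and consider any $\beta\le\beta_0$. Put $\bar z=\mathbb E_qz$ and $v=\operatorname{tr}\operatorname{Cov}_q(z)/d$. Apply Proposition 1 to the unit linear functions of $z$ and to $|z|^2/d-1$. Since $\beta\kappa^2\le\iota\theta$, we obtain

$$|\bar z+\beta_M\nabla\psi(u)|\le C\beta\iota\theta,\qquad v\le1-\frac{\beta_M}d\operatorname{tr}\nabla^2\psi(u)+C\beta\iota\theta.$$

By (6) and $\beta/2\le\beta_M\le\beta$, we have $|u-\beta_M\nabla\psi(u)|\le(1-\beta/4)|u|$. For small $\iota$, every state therefore satisfies

$$|u+\bar z|\le(1-\beta/8)\theta,\qquad v\le1-\beta/8.\tag{11}$$

**Step 3: the temperature.** Data processing and the maximum entropy property of the Gaussian give, for $\beta\le\beta_0$,

$$\mathcal K(\beta)\ge\mathrm{KL}(q\|\mathcal N(0,I))\ge\tfrac d2(v-1-\log v)\ge\beta^2/256.$$

By (4), $\epsilon<\beta_0^2/256$. Since $\mathcal K$ is nondecreasing at every state, the solution of (1) has $\beta<\beta_0$. Thus (11) holds for the actual E-step. The upper bound on $\mathcal K$ in Proposition 1 gives

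$$\beta\ge\sqrt\epsilon/(C\kappa).\tag{12}$$

**Step 4: the M-step.** By (3), (4) and (12), $t\le\beta/16$. By (11), the unconstrained fit would reduce the variance by a fraction of at least $\beta/8$. The constraint is therefore active, and $\sigma_{i+1}^2=(1-t)\sigma^2$.

If $\sigma_{i+1}\in\mathcal I$, Proposition 2 bounds the motion of the target by

$$CH\kappa\sqrt{\epsilon_\Sigma}\,\sigma\le\frac{C\sqrt{c\,\epsilon}}{H\kappa^2}\,\sigma\le\frac{\beta\theta}{32}\,\sigma.$$

The permitted perturbation of the mean is also at most $\beta\theta\sigma/32$. Hence

$$\frac{|m_{i+1}(s)-m_{\sigma_{i+1}}(s)|}{\sigma_{i+1}}\le\frac{(1-\beta/16)\theta}{\sqrt{1-t}}\le\theta,$$

which is (9) at $i+1$. ∎

## Appendix B: Proof of Corollary 1

For $\sigma\ge0$, run value iteration on costs from $J_0=0$:

$$J_{n+1}(s)=\min_m\mathbb E\big[-r(s,m+\sigma z)+\gamma J_n(As+B(m+\sigma z)+\xi)\big].$$

Partial minimisation preserves convexity. Since $\gamma\|A\|$ and $\gamma\|A\|^2$ are at most $\sqrt\gamma$, each $J_n$ is $2HL_1$-Lipschitz. In case (a), minimisation also preserves semiconcavity, so $\nabla J_n$ is $2HL_2$-Lipschitz.

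The minimisers satisfy $|Rm|\le\Gamma$. Under bounded means, $\gamma^n\mathbb E|s_n|$ is summable. The iterates therefore increase to the optimal cost of width $\sigma$, which inherits these properties. The standing assumption of Section 2.2 holds for the same reason.

It follows that $G_\sigma(s,\cdot)$ equals $\frac12a^\top Ra$ plus a convex $\Gamma$-Lipschitz function. This proves (R1) and $|Rm_\sigma|\le\Gamma$. In particular $|m_\sigma|\le\Gamma/\lambda$, which gives the initial condition in (4).

To check (R2), suppress $s$ and put $x=a-m_\sigma$. In case (a), $\nabla G_\sigma$ is $L$-Lipschitz and has mean zero under $\mathcal N(m_\sigma,\sigma^2I)$. Hence $|\nabla G_\sigma(m_\sigma)|\le L\sigma\sqrt d$, and

$$|G_\sigma(a)-G_\sigma(m_\sigma)|\le L|x|^2+\tfrac12Ld\sigma^2,\qquad0\le X_\sigma-G_\sigma(m_\sigma)\le\tfrac12Ld\sigma^2.$$

This gives (R2) on $(0,\infty)$. In case (b), the two bounds become

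$$2\Gamma|x|+\tfrac12\|R\||x|^2\qquad\text{and}\qquad\Gamma\sigma\sqrt d+\tfrac12\|R\|d\sigma^2.$$

Using $2|x|\le|x|^2/\sigma+\sigma$, we obtain (R2) on $[\underline\sigma,\infty)$.

Finally, add noise of width $\sigma$ to the optimal deterministic policy. The same estimates for $\ell=G_0$ bound its regret per step by $Ld\sigma^2$ on these intervals. Thus $0\le X_\sigma\le HLd\sigma^2$, and Theorem 1 gives regret at most $2HLd\sigma_i^2$. Part (a) follows from (3). In part (b), the selected iterate has $\sigma_i\le2\underline\sigma$, so its regret is at most $\delta$, and (3) bounds its index. ∎

## Appendix C: Proofs of the Ablations

### C.1 Small Steps

Write $h_\sigma(y)=\mathbb E\,h(y+\sigma z)$, and let $\phi,\Phi$ be the standard normal density and distribution function. In this appendix $\beta=\sigma^2/\eta$.

**Proposition 3.** Let $h'$ be $\Lambda$-Lipschitz, $\pi=\mathcal N(y,\sigma^2)$, $q\propto\pi e^{-h/\eta}$ and $\beta\Lambda\le1/2$. Then $\mathbb E_qa$ is nondecreasing in $y$, and $\operatorname{Var}_qa\le\sigma^2(1+2\beta\Lambda)$. If also $\mathrm{KL}(q\|\pi)\le\epsilon'$, then

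$$|\mathbb E_qa-y+\beta h_\sigma'(y)|\le\beta\Lambda\sigma\sqrt{2\epsilon'},$$

$$\big|\operatorname{Var}_qa/\sigma^2-1+\beta h_\sigma''(y)\big|\le\beta\Lambda\sqrt{2\epsilon'}+2\beta^2\Lambda^2.$$

*Proof.* We have $\partial_y\mathbb E_qa=\operatorname{Var}_qa/\sigma^2\ge0$. Integration by parts gives $\mathbb E_qa=y-\beta\,\mathbb E_qh'$.

For a density proportional to $e^{-U}$ with $U$ strongly convex, the Cramér–Rao and Brascamp–Lieb (1976) inequalities state that $1/\mathbb EU''\le\operatorname{Var}\le\mathbb E[1/U'']$. Here $U''=(1+\beta h'')/\sigma^2$, and $1-x\le1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$.

It remains to replace $q$ by $\pi$ in the expectations of $h'$ and $h''$. For $h'$, use Talagrand's (1996) bound $W_1(q,\pi)\le\sigma\sqrt{2\epsilon'}$. For $h''$, use Pinsker's bound $\|q-\pi\|_1\le\sqrt{2\epsilon'}$. ∎

Below, $o(1)$ tends to zero with $\epsilon$, uniformly over iterations and over $\epsilon_\Sigma$, with all other parameters fixed. We apply the proposition to $h=G^\pi(s,\cdot)$. When $\Lambda$ is bounded and $\beta,\epsilon'=o(1)$, it reads

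$$\mathbb E_qa=y-\beta\big(h_\sigma'(y)+\sigma\,o(1)\big),\qquad\operatorname{Var}_qa=\sigma^2\big(1-\beta(h_\sigma''(y)+o(1))\big).\tag{13}$$

We call $-h_\sigma'$ the *drift*. Each proof below is an induction in which the stated bounds keep $\Lambda$ bounded and the steps of size $o(1)$. Such steps cannot cross a fixed interval on which the drift is bounded away from zero and points the other way.

### C.2 Proof of Theorem 2

Here $\ell=(1+\gamma)a^2$. Rescaling rewards does not change MPO, so take $\ell=a^2$. We choose $b$ large, then $\zeta$ small, then $\epsilon$ small. Let $m_0$ be smooth and nonincreasing, equal to $b+1$ on $(-\infty,b]$ and to $0$ on $[b+\zeta,\infty)$.

We maintain the following invariant. The width is at most $\sigma_0$. The mean equals some $y_1\in[b,2b]$ on the left half-line and some $y_0\in[-1,1]$ on the right half-line. On $[b,b+\zeta]$ it lies between $y_0$ and $y_1$.

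**Step 1: the critic.** The function $h(a)=a^2+\gamma\,\mathbb EX^\pi(a+\xi)$ is the same at all states, and $X^\pi(s)=h_\sigma(m(s))\le H(4b^2+\sigma_0^2)$. Put $D=h_\sigma(y_1)-h_\sigma(y_0)$ and $\tau=\sqrt{1+\sigma^2}$. Then

$$h_\sigma(y)=\text{const}+y^2+\gamma D\,\Phi\big((b-y)/\tau\big)+e(y),$$

where $e$ is the contribution of $[b,b+\zeta]$. For small $\zeta$, each of $|e|,|e'|,|e''|$ is at most $1/10$. Evaluating at $y_1$ and $y_0$ gives

$$|D(1+\gamma p)-(y_1^2-y_0^2)|\le1/5\quad\text{for some }p\in[0,1].$$

Hence $b^2/3\le D\le5b^2$. The same representation with $\tau=1$ holds for $h$, so we may take $\Lambda=2b^2$. We also choose $\zeta$ so that $\mu([b,b+\zeta])\le1/(1+2\Lambda)$.

Up to $1/10$, the drift is $-2y+\gamma D\phi((y-b)/\tau)/\tau$. Since $1\le\tau\le\sqrt{1+\sigma_0^2}$, the following hold for large $b$:

- the drift is at least $1$ on $[b,b+1]$ and at most $-1$ on $[2b-1,2b]$;
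- the drift is within $1/5$ of $-2y$ on $[-1,1]$;
- $h_\sigma''\ge3/2$ on $[-1,1]\cup[b,2b]$.

**Step 2: the step size.** Both half-lines have positive mass, so the KL divergence on each is at most some $\epsilon'=o(1)$. Let $\tilde\beta=\min(\beta,1/(8\Lambda^2))$. The divergence is nondecreasing in $\beta$, so it is also at most $\epsilon'$ at $\tilde\beta$. Proposition 3 then gives a variance ratio of at most $1-\tilde\beta$. As in Step 3 of Appendix A.4, this forces $\tilde\beta^2/4\le\epsilon'$. Hence $\beta=\tilde\beta=o(1)$.

**Step 3: invariance.** By (13) and Step 1, $y_0$ and $y_1$ stay in their intervals. All states apply the same nondecreasing map to their means, so the intermediate means stay between them.

The variance ratio is at most $1-\beta$ on the half-lines and at most $1+2\beta\Lambda$ elsewhere. Its $\mu$-average is at most one, so the width does not increase. The invariant persists, and $X^{\pi_i}(0)\ge y_1^2\ge b^2\ge\Delta$.

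For the deterministic update, set $\sigma=0$ in Step 1. The map $y\mapsto y-\beta h'(y)$ is nondecreasing and takes short steps when $\beta$ is small. The same invariant therefore holds. ∎

### C.3 A Gate

Theorems 3 and 4 share a construction. Set $b=1000$ and let $\gamma\ge1/2$. Rewards are negative costs.

The *gate* state has cost $a^2$. With probability $\Phi(a-b)$ it leads to a *good* branch. Otherwise it leads back to itself or to a *bad* branch, with equal probability. Both branches consist of absorbing states. Every cost is nonnegative and vanishes at $a=0$, so $V^*=0$ and $\ell$ is the cost.

In both examples, the best expected cost per step at width $\sigma$ will be $\sigma^2$ in each branch. Then $G_\sigma(s,\cdot)$ is the cost at $s$ plus a constant. The costs will be strongly convex and piecewise quadratic, which gives regularity with absolute constants.

For the current policy, let $x_g$ and $x_b$ be the expected costs per step in the good and bad branches. Let $m,\sigma$ be the mean and width at the gate, and put $\tau=\sqrt{1+\sigma^2}$. At the gate,

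$$h(a)=a^2+\gamma Hx_g+\gamma D\,\Phi(b-a),\qquad D=\tfrac12\big(X^\pi(\text{gate})+Hx_b\big)-Hx_g.$$

Substituting $X^\pi(\text{gate})=h_\sigma(m)$ gives

$$D=\frac N{2-\gamma\Phi((b-m)/\tau)},\qquad N=m^2+\sigma^2-x_g+H(x_b-x_g).$$

With $P=\gamma D\phi((m-b)/\tau)/\tau$, we have

$$-h_\sigma'(m)=P-2m,\qquad h_\sigma''(m)=2+P(m-b)/\tau^2.\tag{14}$$

Suppose that

$$N\ge b^2\tau^2/4\qquad\text{and}\qquad b-\tau\le m\le b+1.\tag{15}$$

Then $P\ge\phi(1)b^2\tau/16\ge15b\tau$, and by (13) one step increases $m$ by at least $\beta P/2$.

In both proofs, $\tau$ and $|N-m^2|$ stay bounded in terms of $H$ and $\sigma_0$. The Gaussian factor in $P$ then makes the drift at most $-1$ for all large $m$. Also, $N\ge-1$ makes the drift at least $1/2$ for $m\le-1/2$. Starting from zero, $m$ therefore stays in a bounded subinterval of $[-1,\infty)$. Hence $\Lambda$ is bounded in terms of $H$ and $\sigma_0$.

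### C.4 Proof of Theorem 3

The good branch is one state with cost $a^2$. The bad branch is one state with cost

$$f(a)=\big(a^2+\min(a,0)^2\big)/n_0.$$

Here $n_0\in[1,3/2]$ is chosen so that $\psi(u)=\mathbb Ef(u+z)$ has minimum $1$. Its minimiser $u^*$ is a positive absolute constant, and $4/3\le\psi''\le4$. By homogeneity, the optimal mean in the bad state is $u^*\sigma$, with cost $\sigma^2$.

Write the current mean in the bad state as $u\sigma$. We maintain $\sigma\le\sigma_0$ and $u\in[u^*,6u^*]$. Let $T$ be the sum of the step sizes $\beta$ so far.

**Step 1: the variance shrinks quickly.** In the good state the mean remains zero and $q=\mathcal N(0,\sigma^2/(1+2\beta))$. Give this state mass at least $1/2$. Then (1) forces $\beta\le2\sqrt\epsilon$ for small $\epsilon$.

Give the other two states positive masses that are small enough in terms of $\Lambda$. By (13),

$$\sigma_{i+1}^2=\sigma_i^2(1-\omega\beta\bar h),\qquad\bar h\in[1.9,2.1].$$

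In particular $\sigma_0e^{-2T}\le\sigma\le\sigma_0$. If $\omega<1$, the constraint is active and (3) gives $\omega\beta\bar h\ge\sqrt{\epsilon_\Sigma}$. In every case,

$$\omega\ge\rho:=\tfrac15\sqrt{C_0/H}.$$

**Step 2: the bad state lags.** By (13), one step changes $u$ by

$$\beta\big(\tfrac12\omega\bar hu-\psi'(u)+o(1)\big).$$

The bracket is negative on $[5u^*,6u^*]$. It is at least $\rho u^*/2$ when $0\le u-u^*\le\rho u^*/10$. Thus $u$ stays in $[u^*,6u^*]$, and $u-u^*\ge\rho u^*/20$ whenever $T\ge1$.

Since $x_g=\sigma^2$ and $x_b=\sigma^2\psi(u)$, we always have $N\ge m^2$. For $T\ge1$ and large $C_0$,

$$N\ge m^2+\tfrac23H(\rho u^*/20)^2\sigma^2\ge m^2+b^2\sigma^2.\tag{16}$$

**Step 3: the gate is trapped.** Take $C_0\ge e^4(b+1)$, so that $\sigma\ge b+1$ while $T\le2$. For $1\le T\le2$, (16) implies (15) for every $m\in[-1,b+1]$. Each such step increases $m$ by at least $7b\beta$, so $m$ reaches $b$ before $T$ reaches $2$.

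From then on, (16) implies (15) on $[b,b+1]$ at every width. Hence $m\ge b$ for the rest of the run. At all times, $X^{\pi_i}(\text{gate})\ge m^2+\sigma^2\ge b^2$. ∎

### C.5 Proof of Theorem 4

The bad branch is one state with cost $a^2$. The good branch is a fair random choice between two states with costs $a^2/2$ and $3a^2/2$. Set $\sigma_0=100b$. We choose $H$ large and then $\epsilon$ small.

The M-step is a convex problem in the precisions. Its solution is $\sigma_{i+1}^2(s)=(1-\omega)\sigma_i^2(s)+\omega\operatorname{Var}_{q_i(\cdot|s)}a$, with one $\omega\in(0,1]$ for all states. Let $T$ be the running sum of $2\sigma_0^2\omega/\eta$. By (13), one step increases $\sigma_0^2/\sigma^2(s)$ by

$$\tfrac12\big(h_\sigma''+o(1)\big)\,\Delta T,\tag{17}$$

where $\Delta T$ is the increment of $T$.

In the absorbing states the means remain zero, $q$ is Gaussian, and (1) forces $\beta=o(1)$. A state with cost $\alpha a^2$ therefore has variance $(1+o(1))\sigma_0^2/(1+\alpha T)$. It follows that $x_g\le\sigma_0^2$ and

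$$x_b-x_g=\frac{\sigma_0^2\,T}{(1+T)(2+T)(2+3T)}+o(1).\tag{18}$$

At the gate we maintain

$$\sigma^2\le2\sigma_0^2/(1+T).\tag{19}$$

Comparison with the bad state then shows that $\beta=o(1)$ at the gate as well. Put $T_1=5b^2/H$ and $T_2=2\sigma_0^2$.

**Step 1: up to $T_1$.** Here $|N-m^2|$ is bounded independently of $H$. By (14), so is $|h_\sigma''(m)|$. Thus (17) gives $\sigma^2=\sigma_0^2+O(1/H)$. For large $H$, this yields (19), $N\ge-1$ and $m\ge-1$.

**Step 2: reaching the barrier.** For $T\in[T_1,T_2]$ and large $H$, (18) gives $H(x_b-x_g)\ge b^2\sigma_0^2$. Together with (19), this yields $N\ge b^2\tau^2/4$.

While $m<b$ and $\sigma\ge\sigma_0/2$, condition (15) therefore holds. Each step advances $m$ by at least $\beta P/2$, and the total advance needed is at most $b+2$. By (13) and (14), each step changes $\log\sigma^2$ by at most $\beta(3+P(b+1)/\tau^2)$ in absolute value. Since $\tau\ge50b$ and $P\ge750b^2$, the total change is at most

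$$(b+2)\Big(\frac6{750b^2}+\frac{2(b+1)}{2500b^2}\Big)<\frac1{100}.$$

Also $\Delta T\le8\beta$, so $T$ advances by less than $1/100$ during this phase. The width thus remains close to $\sigma_0$ until $m\ge b$. Throughout the phase, $T\le1/2$ and $\sigma_0^2/\sigma^2\ge0.9$, so (19) holds.

**Step 3: staying behind it.** While $m\ge b$ and $N\ge0$, (14) gives $h_\sigma''\ge2$. By (17), $\sigma_0^2/\sigma^2$ then grows by at least $\Delta T/2$ per step, which preserves (19).

For $T\le T_2$, we have $N\ge b^2\tau^2/4$ as in Step 2. For $T\ge T_2$, we have $\sigma\le1$ and $x_g\le1$, so (18) gives $N\ge b^2-2\ge b^2\tau^2/4$. In both cases (15) holds on $[b,b+1]$, and $m$ never falls below $b$.

At every iteration, either $\sigma\ge\sigma_0/2$ or $m\ge b$. Hence $X^{\pi_i}(\text{gate})\ge b^2$. ∎
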